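# Tight polynomial-time error bounds for random generalized assignment problems with flexible jobs and many agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Assignment Problem with Flexible Jobs, each of $n$ jobs must be given one of $m$ agents and a size within an interval. Rainwater, Geunes and Romeijn gave a heuristic with additive error $O(m)$ for i.i.d. jobs with bounded data and agent-independent requirements. We show that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm has error $o(m)$ for all such job distributions. This holds for every $n$ between a large constant multiple of $m$ and a polynomial in $m$. Under the same assumption and in the same range, we determine the best error on *elastic* models. In these, almost every full agent has many jobs that could be enlarged and a capacity price within the range of the unit revenues. Suppose the unit revenues of the capacitated agents are drawn, independently of all other data, from a symmetric law $F$ on $[1,2]$ with bounded density. Then the best error has order $m\,\omega_F(m/n)$, where $\omega_F(t)$ is the length of the longest subinterval of probability at most $t$. For uniform revenues this is $m^2/n$.

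*Keywords:* Generalized assignment problem; Flexible jobs; Average case analysis; Hardness of approximation

## 1. Introduction

A supplier whose customers accept a range of delivery sizes can use that freedom to fill capacity that indivisible orders would leave idle. Rainwater, Geunes and Romeijn [11] modeled this situation as the *Generalized Assignment Problem with Flexible Jobs* (GAPFJ). Building on Romeijn and Romero Morales [12], they developed a heuristic that is asymptotically optimal when the number of agents $m$ is fixed and the $n$ jobs are drawn independently from an almost arbitrary bounded distribution. For agent-independent requirements, their inequality (19) bounds the additive error by $O(m)$, so the relative error is $O(m/n)$. Their experiments likewise indicate that the ratio $n/m$ governs the error, and that re-optimizing the job sizes reduces it considerably. We ask how small the error of any efficient method can be as a function of both $m$ and $n$.

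For fixed $m$, random integer programs are often easy. Dyer and Frieze [6] solve a random Generalized Assignment Problem (GAP) exactly in time $n^{O_m(1)}$, and Borst, Dadush and Mikulincer [3] obtain comparable results for broad classes of binary programs. When $m$ is part of the input, the GAP is hard to approximate in the worst case (Chekuri and Khanna [5], Chakrabarty and Goel [4], Viswanathan [15]). Those reductions prescribe exactly which jobs are present, and hardness need not survive randomization. For example, Gamarnik, Goldberg and Weber [8] show that independent set with exponential weights has an approximation scheme on graphs of degree three, although it stays hard for large degrees. Teng and Yang [14] prove hardness for matching with i.i.d. arrivals, but their benchmark is the best online policy. We know of no earlier hardness result for the offline model of [11], in which every kind of job may occur in an arbitrarily large, random number of copies.

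We obtain two results. Both assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, data bounded by a suitable constant, and $d_0m\le n\le m^{O(1)}$ for a constant $d_0$. Both concern guarantees that hold for every job distribution in a class, with the error measured against the true optimum.

First, the bound $O(m)$ of [11] is optimal up to a constant factor among all polynomial-time algorithms (Theorem 4.6(i)).

Second, flexibility permits a smaller error on elastic models, which are defined in Section 3.1. Suppose that the unit revenues of the capacitated agents are independent draws from a symmetric law $F$ with bounded density. Then the optimal order of the error is $m\,\omega_F(m/n)$ (Corollary 4.7). Some cases are listed below.

| Law of the unit revenues on $[1,2]$ | Best relative error on elastic models |
|---|---|
| Uniform | $\Theta((m/n)^2)$ |
| Symmetric triangular | $\Theta((m/n)^{3/2})$ |
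| Density proportional to $\lvert r-3/2\rvert^{\alpha}$, $\alpha\ge0$ | $\Theta((m/n)^{1+1/(1+\alpha)})$ |
| Symmetric, with a gap in the support | $\Theta(m/n)$ |

The lower bound is the main contribution. Its difficulty is that sampling noise moves each agent's load by far more than the size of a job, so a reduction cannot control the leftover capacity. We use this noise as part of the construction. The leftover capacities are random modulo several primes, and correcting all the residues at least cost is a set covering problem. The passage to residues goes back to Gomory [9]. Offering every residue pattern on a set follows the covering radius reduction of Guruswami, Micciancio and Regev [10]. The matching algorithm combines the capacity perturbation and post-processing of [11] with the rounding of Shmoys and Tardos [13]. Its analysis conditions on the optimal basis, as in Dyer, Frieze and McDiarmid [7].

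Section 2 describes the model. Section 3 analyzes the heuristic, Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2. Generalized assignment problem with flexible jobs

### 2.1. Model formulation

The GAPFJ is the problem

$$\text{maximize }\sum_{i,j}(p_{ij}x_{ij}+r_{ij}v_{ij})$$

subject to

$$\sum_j(a_{ij}x_{ij}+v_{ij})\le b_i,\qquad \sum_i x_{ij}=1,\qquad \ell_{ij}x_{ij}\le v_{ij}\le u_{ij}x_{ij},\qquad x_{ij}\in\{0,1\}.$$

A job $j$ placed on agent $i$ has *consumption* $a_{ij}+v_{ij}$. The *load* of an agent is the total consumption of its jobs. We write $Z(y)$ for the value of a solution $y=(x,v)$ and $Z^*$ for the optimal value.

In the linear relaxation (LP), with value $Z^{\rm LP}$, each job is distributed over $2m$ *options*. An option is an agent together with either the lower or the upper size [11, Theorem 2.1]. There are $m+n$ constraints, so in a basic solution at most $m$ jobs use more than one option.

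For prices $\lambda\ge0$, define the pseudo-profit

$$f_\lambda(i,j)=\max_{\ell_{ij}\le v\le u_{ij}}\{p_{ij}+r_{ij}v-\lambda_i(a_{ij}+v)\}.$$

Let $g_j(y)$ be the profit of job $j$ in $y$ less the price of its consumption. Let $\sigma_i(y)$ be $b_i$ less the load of agent $i$. Then

$$Z(y)=\sum_i\lambda_ib_i+\sum_jg_j(y)-\sum_i\lambda_i\sigma_i(y).\tag{1}$$

The *regret* of job $j$ is $\operatorname{reg}_j(y)=\max_i f_\lambda(i,j)-g_j(y)\ge0$. Weak duality and (1) give

$$Z^{\rm LP}-Z(y)\le\sum_j\operatorname{reg}_j(y)+\sum_i\lambda_i\sigma_i(y).\tag{2}$$

At optimal dual prices, an optimal solution of (LP) uses only options of zero regret and fills every agent whose price is positive.

### 2.2. Stochastic model

Following [11], we write random parameters in capitals and put $D_{ij}=U_{ij}-L_{ij}$. A *model* consists of $m$, $n\ge m$, capacities $b_i$, and a distribution from which the job vectors $(P_j,R_j,A_j,L_j,D_j)$ are drawn independently. Given the requirements $(A_j,L_j,D_j)$, the vector $(P_j,R_j)$ has a density. Requirements are *agent-independent* if they do not depend on $i$.

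For a positive integer $B$, a model is *$B$-bounded* if all parameters lie in $[0,B]$ and

$$P_{ij}\ge1,\qquad A_{ij}+L_{ij}\ge1,\qquad D_{ij}\ge1,\qquad A_{ij}+U_{ij}\le B.$$

We also require the density above to be at most $n^{Bm}$; this is used only to control numerical precision. Feasible instances then have $Z^*=\Theta(n)$. Algorithms may be randomized, and they access real data by reading binary digits.

An agent is *uncapacitated* if $b_i>B(n+2)$, and *capacitated* otherwise. Let $F$ be a law on $[1,2]$ with bounded density. A model has *revenue law $F$* if the unit revenues of its capacitated agents are i.i.d. with law $F$ and independent of all remaining data. The experiments in [11] use the uniform revenue law.

We write $F(r)$ for the distribution function and $F(J)$ for the probability of an interval $J$. Put

$$\omega_F(t)=\sup\{|J|:\ J\subseteq[1,2]\text{ an interval},\ F(J)\le t\}.$$

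Cutting an interval $J\subseteq[1,2]$ into pieces of probability at most $t$ shows that

$$|J|\le(1+F(J)/t)\,\omega_F(t).\tag{3}$$

In particular, $t/2\le\omega_F(t)\le1$ for $0<t\le1$.

Let $\omega_F^+(t)$ be the same supremum over intervals whose left endpoint $r$ satisfies $F(r)\ge1/2$. If $F$ is symmetric about $3/2$, then $\omega_F^+\ge\omega_F/2$. To see this, cut an interval at $3/2$ and reflect its longer part if necessary.

## 3. A heuristic for elastic models

### 3.1. Development of the heuristic

We use a two-sided form of the rounding of Shmoys and Tardos [13].

**Lemma 3.1.** *Suppose all consumptions lie in $[0,B]$. Given a fractional assignment, one can choose for each job, in polynomial time, one of the options it uses so that no load changes by more than $B$.*

**Proof.** See the Appendix. □

**Heuristic**

*Step 1.* Draw $\delta_1,\dots,\delta_m$ independently and uniformly from $[B,2B]$. Solve (LP) with capacities $b_i-\delta_i$, and stop if it is infeasible.

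*Step 2.* Round a basic optimal solution by Lemma 3.1.

*Step 3.* Keep the assignment and choose the sizes optimally for the original capacities. This is one continuous knapsack problem per agent. Denote the resulting value by $Z^{\rm H}$.

Let $\lambda$ be the prices found in Step 1. Let $W_i$ be the set of jobs that use only the lower option of agent $i$ in that step. For a constant $\gamma>0$, call agent $i$ *elastic* if the linear program is feasible and

$$\lambda_i=0,\qquad\text{or}\qquad \lambda_i\le2\ \text{ and }\ |W_i|\ge\gamma n/m.$$

The second alternative says that the price does not exceed the range of unit revenues and that many jobs have room to grow. Let $I$ be the number of agents that are not elastic. The model is *$\gamma$-elastic* if $\mathbb E I\le m^2/n$.

### 3.2. Average case analysis of the heuristic

The prices depend on the sample, so they might tend to fall where unit revenues are unusually scarce. The next lemma limits this effect.

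**Lemma 3.2.** *Consider a $B$-bounded model with revenue law $F$. If the program in Step 1 is feasible, it almost surely has exactly one optimal basis. Fix a capacitated agent $i$, and condition on this basis and on all random quantities except $R_{ij}$, $j\in W_i$. Then $\lambda$ is determined. The variables $F(\lambda_i)-F(R_{ij})$, $j\in W_i$, are independent, and each is uniform on an interval $[0,c_j]$ with $c_j\le1$.*

**Proof.** Since $D_{ij}\ge1$, the objective coefficients have a joint density given the constraints. The optimal solution is therefore almost surely unique.

In any basis, eliminate one basic variable of each job through its assignment constraint. The other $m$ basic variables, including slacks, are an invertible affine function of the capacities, so they have a joint density. Each eliminated variable equals one minus a possibly empty sum of them. Hence almost surely no basis is degenerate, and the optimal basis is unique.

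Now fix a basis. Its primal feasibility does not involve revenues. Its prices are determined by the basic slacks and by the jobs with several basic variables. For $j\in W_i$, the only optimality conditions involving $R_{ij}$ are

$$R_{ij}\le\lambda_i,\qquad P_{ij}+R_{ij}L_{ij}-\lambda_i(A_{ij}+L_{ij})\ge\max_{k\ne i}f_\lambda(k,j).$$

Given the other data, these confine each $R_{ij}$ separately to an interval with right endpoint $\lambda_i$. The claim follows because the $F(R_{ij})$ are originally independent and uniform on $[0,1]$. □

**Theorem 3.3.** *Consider a $B$-bounded model with revenue law $F$. On the event $\mathcal E=\{I<m\}$ the heuristic returns a feasible solution, and*

$$\mathbb E\big[(Z^{\rm LP}-Z^{\rm H})\mathbf 1_{\mathcal E}\big]\le C\big(m\,\omega_F(m/n)+\mathbb E I\big),$$

*where $C$ depends only on $B$ and $\gamma$. If the model is $\gamma$-elastic, then $\Pr(\mathcal E)\ge1-m/n$ and the right side is at most $3Cm\,\omega_F(m/n)$.*

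**Proof.** After Step 2 the solution is feasible, all regrets vanish, and $\sigma_i\le3B$ whenever $\lambda_i>0$. We describe one choice of sizes and bound each agent's contribution to (2). Step 3 does at least as well. Agents with price zero, which include the uncapacitated ones, contribute nothing.

On $\mathcal E$, some agent $k$ has $\lambda_k\le2$. If $\lambda_i>0$, then almost surely some job $j$ uses agent $i$ in Step 1, and so

$$B+B^2-\lambda_i\ge f_\lambda(i,j)\ge f_\lambda(k,j)\ge-2B.$$

Thus an inelastic agent contributes at most $3B(B^2+3B)$.

Let $i$ be elastic with $\lambda_i>0$. If $|W_i|<3B$, then $m/n>\gamma/(3B)$, and the contribution $\lambda_i\sigma_i\le6B$ is $O(\omega_F(m/n))$.

Otherwise, fill the agent by enlarging the $3B$ jobs of $W_i$ with the highest unit revenues. This is possible because each can grow by at least one unit. If $R^*$ is the lowest of these revenues, the agent now contributes at most $3B(\lambda_i-R^*)$. By Lemma 3.2 and comparison with uniform order statistics, the conditional expectation of $F([R^*,\lambda_i])$ is at most

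$$\frac{3B}{|W_i|+1}\le\frac{3B}{\gamma}\cdot\frac mn.$$

By (3), the conditional expectation of $\lambda_i-R^*$ is at most $(1+3B/\gamma)\,\omega_F(m/n)$. Summing over the agents proves the first bound. The remaining claims follow from Markov's inequality and $\omega_F(t)\ge t/2$. □

**Remark 1.** The analysis treats arithmetic as exact, but polynomially many digits suffice. There are at most $2^{3mn}$ bases. For each of them, consider the event that it is feasible and that its determinant, a basic variable, or a nonbasic reduced cost has absolute value below $\rho$. The density bounds on the $\delta_i$ and on the profits give this event probability at most $\rho\,2^{n^{O(1)}}$. Outside an event of probability $2^{-n}$, truncating the data to $n^{O(1)}$ digits therefore preserves the optimal basis. Steps 2 and 3 can then be performed with exponentially small additional loss.

## 4. Lower bounds for polynomial-time algorithms

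### 4.1. A covering problem

There is a constant $\eta>0$ such that approximating minimum vertex cover in cubic graphs within a factor $1+\eta$ is NP-hard (Alimonti and Kann [2]). Fix $\varepsilon\le\min\{1/10,\eta/1400\}$ with $1/\varepsilon$ an integer. Fix distinct primes $q_1,q_2,q_3,q_4\ge1/\varepsilon$, and put $M=q_1q_2q_3q_4$.

Let $G$ be a cubic graph with $N$ vertices and vertex cover number $\tau\ge N/2$. Its vertices and edges are the *core agents*, and an edge is a *neighbor* of its two endpoints. One further agent is denoted by $0$. Thus $m=5N/2+1\le3N$.

Put $s_v=q_1q_2q_3$ for a vertex $v$ and $s_e=q_4$ for an edge $e$. An *element* is a pair $(i,q)$, where $i$ is a core agent and $q$ is a prime dividing $s_i$. At each vertex, label the three incident edges by $q_1,q_2,q_3$. We consider two kinds of sets:

- For each core agent $i$, the set $S_i$ of all its elements. Its *home* is $i$.
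- For each endpoint $v$ of an edge $e$, the *link* $\{(e,q_4),(v,q)\}$, where $q$ is the label of $e$ at $v$. Its home is $e$.

There are $9N/2$ elements and $11N/2$ sets. Each core agent occurs in at most four sets.

**Lemma 4.1.** *The smallest cover of the elements has $\kappa=3N/2+\tau$ sets. A cover with $k$ sets yields, in polynomial time, a vertex cover with at most $k-3N/2$ vertices.*

**Proof.** Given a vertex cover, take $S_v$ for each of its vertices. For each edge take one link, at the endpoint outside the vertex cover if there is one. These sets cover all elements.

Conversely, given a cover, let $k_e\ge1$ be the number of its sets that contain $(e,q_4)$. Select every $v$ for which $S_v$ is in the cover, and one endpoint of every edge with $k_e\ge2$. If $k_e=1$, one of the two links of $e$ is absent, which forces $S_v$ into the cover for the corresponding endpoint. We obtain a vertex cover of size at most $k-3N/2$. □

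### 4.2. Construction of the instances

Let $F$ be a revenue law, and let $J=(\mu-h,\mu+h)\subseteq[1,3]$ be a nonempty interval with

$$\theta:=F(\mu)\ge\tfrac12,\qquad F(J)\le\varepsilon m/n.\tag{4}$$

Define

$$B=10M,\qquad K=100M,\qquad w=h/6,\qquad \zeta=\varepsilon w/M,\qquad \xi=\zeta/(3M).$$

Each job is drawn from one of the following families.

- For each set $S$ there is a *cover family*, drawn with probability $\pi$. Its jobs are *eligible* for the core agents occurring in $S$, and their home is the home of $S$. Let $q_S$ be the product of the primes occurring in $S$. The fixed consumption $A_j$ is uniform on the multiples of $M/q_S$ in $\{1,\dots,M\}$.
- For each core agent $i$ there is a *balancing family*, drawn with probability $K\pi$. Its jobs are eligible for $i$ only, have no home, and have $A_j=s_i$.

Here $1/\pi=(m-1)(K+11/5)$. With $\nu=n\pi$ we have

$$\nu\ge\frac{n}{(K+3)m},\qquad (K+4)\nu\le\frac{2n}{m}.\tag{5}$$

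All jobs have $L_j=0$ and $D_j=2M-A_j$ on every agent. Their consumption therefore ranges from $A_j$ to $2M$.

Unit revenues are independent of each other and of everything else. They have law $F$ on the core agents and are uniform on $[0,\xi/(2M)]$ on agent $0$. The fixed profit $P_{ij}$ is an independent uniform variable on $[0,\xi]$ plus

$$\begin{cases}\mu A_j+w&\text{if $i$ is the home of $j$,}\\ \mu A_j&\text{if $i$ is any other eligible core agent,}\\ 0&\text{if }i=0,\\ -5M&\text{otherwise.}\end{cases}$$

Adding $6M$ to every fixed profit puts these profits in $[1,B]$ and changes no error. We calculate without this shift.

Finally, agent $0$ is uncapacitated, with $b_0=4Bn$. A core agent has capacity

$$b_i=\big\lfloor 2MK\nu(1-\theta)+s_iK\nu\theta/2\big\rfloor.$$

The feasibility condition [11, Assumption 3.2] holds because agent $0$ can take all jobs with room to spare.

A job earns between $0$ and $2\xi$ on agent $0$, and a negative amount on an ineligible core agent. Call a solution *proper* if it places no job on an ineligible core agent. Any feasible solution can be made proper without loss by moving jobs to agent $0$.

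### 4.3. Properties of a random instance

Call a job *low* if $R_{ij}\le\mu$ on all its eligible core agents, and *high* otherwise. Let $X_i$ and $Y_i$ count the low and the high balancing jobs of agent $i$. A core agent $i$ is *regular* if the following hold:

(a) $|X_i-K\nu\theta|\le\nu$ and $|Y_i-K\nu(1-\theta)|\le\nu$.

(b) Every cover family eligible for $i$ has at most $2\nu$ jobs, including a low job for each possible value of $A_j$.

(c) At most $\nu$ balancing jobs of $i$ have $R_{ij}\in J$.

Each kind of low job in (b) is drawn with probability at least $\pi/(4M)$, and the count in (c) has mean at most $2\varepsilon$. By Chernoff's inequality, $i$ is irregular with probability at most $C_1e^{-c_1\nu}$, where $C_1,c_1>0$ depend only on $M$. We fix $d_0$ so large that $n\ge d_0m$ implies

$$\nu\ge100,\qquad \Pr(i\text{ is irregular})\le m/n\le\varepsilon,\tag{6}$$

and assume $n\ge d_0m$ from now on.

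Cover jobs eligible for a regular agent $i$ can consume at most $16M\nu$ in total. From (a), $s_i\ge2$ and $K\theta/2\ge25M$, we also obtain

$$2MY_i+24M\nu\le b_i-2B,\qquad b_i<2MY_i+s_iX_i.\tag{7}$$

The low balancing jobs can thus absorb any variation in the other loads. This determines the prices almost exactly.

**Lemma 4.2.** *Let $i$ be regular. Modify (LP) by lowering capacities by at most $2B$, or by fixing some jobs, other than the balancing jobs of $i$, on eligible agents or on agent $0$. If the result is feasible, its optimal prices satisfy $\lambda_0=0$ and $|\lambda_i-\mu|\le2\xi$. Moreover, if $J\subseteq[1,2]$, the model is $\gamma$-elastic with $\gamma=1/(K+3)$.*

**Proof.** Agent $0$ is never full. Hence $\lambda_0=0$, and no job uses an ineligible core agent.

Suppose $\lambda_i>\mu+2\xi$. Then each low balancing job of $i$ has $f_\lambda(i,j)<0\le f_\lambda(0,j)$. The load of $i$ is therefore at most $2MY_i+16M\nu$. By (7) the agent is not full, which contradicts $\lambda_i>0$.

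Suppose $\lambda_i<\mu-2\xi$. Then each balancing job of $i$ has $f_\lambda(i,j)>2\xi\ge f_\lambda(0,j)$. All of them are placed on $i$, the high ones at their upper size. By (7) this exceeds the capacity.

For the last claim, consider the program in Step 1 of the heuristic. It is feasible because all jobs can go to agent $0$. A regular agent has $0<\lambda_i\le2$ and is full. By (7), low balancing jobs supply at least $8M\nu$ of its load, so at least $4\nu$ of them use $i$. By (c), at least $3\nu$ of these have $R_{ij}\le\mu-h<\lambda_i$ and do not use the upper option of $i$.

Such a job can also use agent $0$ only if $P_{ij}-f_\lambda(0,j)=\lambda_is_i$. The left sides do not depend on the core prices and are almost surely distinct, so at most one job does so. Hence $|W_i|\ge3\nu-1\ge\gamma n/m$. Agent $0$ and all regular agents are therefore elastic, and (6) gives $\mathbb E I\le m^2/n$. □

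A core agent $i$ is *good* if it is regular and no job eligible for it has $R_{ij}\in J$. It is *clean* if it and all its neighbors are good. A job is *active* if all its eligible core agents are good. In particular, every job eligible for a clean agent is active. Put

$$T_i=b_i-\sum\{A_j:\ j\text{ is a low cover job with home }i\}.$$

An element $(i,q)$ is *live* if $i$ is clean and $q\nmid T_i$. Let $\Phi$ be the number of elements that are not live.

**Lemma 4.3.** *With probability at least $3/4$, $\Phi\le240\varepsilon N$.*

**Proof.** By (4)–(6), a core agent fails to be good with probability at most $3\varepsilon$. It fails to be clean with probability at most $12\varepsilon$.

Condition on the families and unit revenues of all jobs, and suppose that the family of $S_i$ contains a low job. The fixed consumption of this job is uniform modulo $s_i$ and independent of the other consumptions. Hence $T_i$ is uniform modulo $s_i$. A clean agent has such a job, so

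$$\Pr(i\text{ is clean and }q\mid T_i)\le1/q\le\varepsilon.$$

Thus $\mathbb E\Phi\le13\varepsilon\cdot9N/2<60\varepsilon N$, and Markov's inequality applies. □

### 4.4. From solutions to covers

Call prices $\lambda\ge0$ *admissible* if $\lambda_0=0$ and $|\lambda_i-\mu|\le2\xi$ for all good agents. At such prices, a job placed with consumption $z$ on an eligible good agent $i$ has

$$g_j=w\,\mathbf 1\{i\text{ is the home of }j\}+\chi_{ij}+(R_{ij}-\lambda_i)(z-A_j),\tag{8}$$

where $\chi_{ij}$ does not depend on $z$ and $|\chi_{ij}|\le\xi+2M\xi\le\zeta$. Since $R_{ij}\notin J$, the difference $R_{ij}-\lambda_i$ has the sign of $R_{ij}-\mu$, and

$$|R_{ij}-\lambda_i|\ge3w,\qquad \lambda_i\ge3w.\tag{9}$$

On agent $0$ we have $0\le g_j\le\zeta$. Define

$$\Lambda(y)=\sum_{j\text{ active}}\operatorname{reg}_j(y)+\sum_{i\text{ good}}\lambda_i\sigma_i(y).$$

The next two lemmas bound this quantity from above by the size of a minimum cover, and from below by the size of a cover that can be read off from $y$.

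**Lemma 4.4.** *For every proper feasible solution $y$ there are admissible prices with*

$$\Lambda(y)\le Z^*-Z(y)+(w+2\zeta)(\kappa+\Phi)+46\varepsilon wN.$$

**Proof.** We construct a feasible solution $y'$ in three stages.

*Stage 1: rounding.* Fix every inactive job on its agent in $y$. If that agent $i$ is good, use the lower size when $R_{ij}\le\mu$ and the upper size otherwise. On any other agent, keep the size in $y$.

Solve (LP) for the active jobs. It is feasible because they can all go to agent $0$. By Lemma 4.2 its prices are admissible, so all good agents are full.

In a basic optimal solution, put each job wholly on one of the options it uses. At most $m$ jobs change, and each alters at most two core loads by at most $2M$. Now all active jobs have zero regret. The $\sigma_i$ of the good agents are integers, possibly negative, and

$$\sum_{i\text{ good}}|\sigma_i|\le4Mm\le12MN.$$

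By (8) and (9), every active low cover job is at home with consumption $A_j$. Every high balancing job of a good agent $i$ is on $i$ with consumption $2M$. Every low one is either on $i$ with consumption $s_i$ or on agent $0$.

*Stage 2: correcting the residues.* Take the sets of a minimum cover that involve only good agents. Add $S_i$ for every good agent that is not clean. These at most $\kappa+\Phi$ sets cover all elements of the good agents. Process each of them once, as follows.

- For $S_i$, move from $i$ to agent $0$ a low job of its family with $A_j\equiv-\sigma_i\pmod{s_i}$.
- For a link $\{(e,q_4),(v,q)\}$, move from $e$ to $v$, at its lower size, a low job of its family with $A_j\equiv-\sigma_e\pmod{q_4}$ and $A_j\equiv\sigma_v\pmod q$.

These jobs exist by (b) and the Chinese remainder theorem. Processing $S$ makes $\sigma_i$ divisible by $q$ for each $(i,q)\in S$. It preserves the residue at every other element, since $A_j$ is divisible by the primes not occurring in $S$. Afterwards $s_i\mid\sigma_i$ for every good agent.

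By (8), each move creates regret at most $w+2\zeta$. It increases $\sum_{i\text{ good}}|\sigma_i|$ by at most $2M$. There are at most $11N/2$ moves, so this sum is now at most $23MN$.

*Stage 3: balancing.* For each good agent, move $|\sigma_i|/s_i$ low balancing jobs to or from agent $0$ so that $\sigma_i=0$. Enough jobs are available. Indeed, by (7), the load is below $b_i$ when none of them is on $i$, and above $b_i$ when all are. Each move creates regret at most $2\zeta$.

The resulting solution $y'$ is feasible, and

$$\Lambda(y')\le(w+2\zeta)(\kappa+\Phi)+46MN\zeta.$$

Every inactive job has $g_j(y')\ge g_j(y)$, by (8). Core agents that are not good have the same load in both solutions, and $\lambda_0=0$. Hence (1) gives

$$Z^*-Z(y)\ge Z(y')-Z(y)\ge\Lambda(y)-\Lambda(y').$$

Since $M\zeta=\varepsilon w$, the lemma follows. □

**Lemma 4.5.** *Let $y$ be proper and feasible. Let $\mathcal C$ consist of the sets whose family has an active low job away from home in $y$. Let $\mathcal U$ be the set of live elements not covered by $\mathcal C$. For any admissible prices,*

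$$\Lambda(y)\ge(w-2\zeta)(|\mathcal C|+|\mathcal U|).$$

**Proof.** Split the regret of a job $j$ on agent $i$ into two nonnegative parts. Its *placement regret* is $\max_k f_\lambda(k,j)-f_\lambda(i,j)$, and its *size regret* is $f_\lambda(i,j)-g_j(y)$.

By (8), an active low cover job away from home has placement regret at least $w-2\zeta$. This accounts for $(w-2\zeta)|\mathcal C|$. An agent has at most three elements. It therefore suffices to find a further contribution of $3w$ at each agent $i$ with an element $(i,q)\in\mathcal U$. Such an agent is clean.

*Case 1: some high cover job $j$ on $i$ has $R_{ij}\le\mu$.* Its other eligible agent $k$ is good and has $R_{kj}>\mu$. Since $D_j\ge M$, (8) and (9) give

$$f_\lambda(k,j)-f_\lambda(i,j)\ge(3wM-\zeta)-(w+\zeta)\ge3w.$$

The placement regret of this high job is the required contribution.

*Case 2: there is no such job.* For each job $j$ on $i$, let $z_j$ be its consumption. Put $\hat z_j=A_j$ if it is low and $\hat z_j=2M$ if it is high. By (8) and (9), its size regret is at least $3w|z_j-\hat z_j|$.

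The value $\hat z_j$ is divisible by $q$ for all high jobs and all balancing jobs on $i$. Now consider a low cover job that has left its home $i$, or that is on $i$ but has another home. It is active, so its set $S$ belongs to $\mathcal C$, and therefore $(i,q)\notin S$. This is possible only if $i$ is a vertex and $S$ is a link with a label other than $q$. Hence $q\mid A_j$. It follows that

$$b_i-\sum_{j\text{ on }i}\hat z_j\equiv T_i\not\equiv0\pmod q.$$

The left side is a nonzero integer, so

$$\sigma_i(y)+\sum_{j\text{ on }i}|z_j-\hat z_j|\ge1.$$

By (9), the term $\lambda_i\sigma_i(y)$ and the size regrets on $i$ total at least $3w$.

The two cases use no placement regret of a low job, and the contributions at different agents are disjoint. □

We can now prove the lower bounds. We count the error of an algorithm as infinite when it returns no feasible solution.

**Theorem 4.6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There are positive absolute constants $B,\gamma,c,d_0$ with the following property. Let $n=n(m)$ satisfy $d_0m\le n\le m^{O(1)}$, and consider any randomized polynomial-time algorithm for the GAPFJ.*

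*(i) For infinitely many $m$, there is a $B$-bounded model with agent-independent requirements and the uniform revenue law on which the error exceeds $cm$ with probability at least $1/2$.*

*(ii) Let $F$ be any revenue law. For infinitely many $m$, there is a $B$-bounded, $\gamma$-elastic model with agent-independent requirements and revenue law $F$ on which the error exceeds $c\,m\,\omega_F^+(m/n)$ with probability at least $1/2$.*

**Proof.** For (i), take $\mu=5/2$ and $h=1/2$. For (ii), take an interval from the definition of $\omega_F^+(m/n)$ whose length is at least half the supremum. Cut it into $1/\varepsilon$ equal parts, and let $J$ be the interior of the least probable part. Then $h\ge\varepsilon\,\omega_F^+(m/n)/4$. In both cases (4) holds.

Since $F$ has bounded density, $1/\xi=O(n/m)$. For large $m$, the density bound of Section 2.2 therefore holds and the models are $B$-bounded. Those for (ii) are $\gamma$-elastic by Lemma 4.2.

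Put $c=\varepsilon^2/72$. Since $\varepsilon wN\ge\varepsilon hm/18$, the error stated in each part is at most $\varepsilon wN$.

Suppose one of the claims fails. Then, for every sufficiently large cubic graph, the algorithm finds a feasible $y$ with $Z^*-Z(y)\le\varepsilon wN$ with probability at least $1/2$. By Lemma 4.3, this event and $\Phi\le240\varepsilon N$ occur together with probability at least $1/4$.

Make $y$ proper, form $\mathcal C$, and add one set for each uncovered element. When both events occur, Lemmas 4.4 and 4.5 bound the size of this cover by

$$|\mathcal C|+|\mathcal U|+\Phi\le\frac{(1+2\varepsilon)(\kappa+\Phi)+47\varepsilon N}{1-2\varepsilon}+\Phi\le\kappa+700\varepsilon N.$$

Here we used $\zeta\le\varepsilon w$, $\kappa\le5N/2$ and $\varepsilon\le1/10$. Lemma 4.1 then gives a vertex cover of size at most $\tau+700\varepsilon N\le(1+\eta)\tau$.

It remains to remove the randomness, which we do as in Adleman [1]. Index the links by their elements $(v,q)$. The families, fixed consumptions, profit noise, unit revenues and coin tosses can then be drawn from a law that depends on $N$ but not on $G$. Repeat the procedure $O(N^2)$ times and keep the smallest vertex cover. The failure probability falls below $2^{-N^2}$, so one outcome of the draws succeeds for all cubic graphs on $N$ labeled vertices.

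Apart from $G$, the procedure needs only polynomially many digits of, and comparisons between, numbers determined by $N$ and this outcome. Supplying these as advice gives a polynomial-size circuit that approximates vertex cover within $1+\eta$. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. □

**Remark 2.** The algorithm may be given $G$, and thus know the structure of the job distribution. In (i), the distribution associated with $G$ does not depend on $n$. Every kind of job has $\Theta(n/m)$ expected copies, and every profit coefficient carries independent uniform noise of constant width.

**Corollary 4.7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, let $B$, $\gamma$ and $n(m)$ be as in Theorem 4.6, and let $F$ be a symmetric revenue law. On the class of $B$-bounded, $\gamma$-elastic models with revenue law $F$, the heuristic of Section 3 has error $O(m\,\omega_F(m/n))$ with probability at least $2/3$. No polynomial-time algorithm guarantees error $o(m\,\omega_F(m/n))$ with that probability.*

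**Proof.** The upper bound follows from Theorem 3.3, Markov's inequality and $m/n\le1/10$. The lower bound follows from Theorem 4.6(ii) and $\omega_F^+\ge\omega_F/2$. □

## 5. Summary and concluding remarks

Under a standard complexity assumption, the relative error $O(m/n)$ obtained in [11] for agent-independent requirements cannot be improved uniformly in the number of agents. On elastic models with a symmetric revenue law, the best possible improvement is a factor of order $\omega_F(m/n)$. The benefit of flexibility is thus set by the longest interval of unit revenues in which an agent is likely to have no job to resize.

The hard distributions encode a graph and include one uncapacitated agent with very small unit revenues. The lower bounds therefore do not concern fixed $m$ or the particular test distribution of [11]. The constant $c$ is also very small, and we have not tried to optimize it.

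In Theorem 4.6(ii), the noise in the fixed profits has width of order $\omega_F^+(m/n)$. It remains open whether the error $m^2/n$ is still optimal for uniform revenues when the fixed profits have smooth densities that do not vary with $n$.

## Appendix

**Proof of Lemma 3.1.** For each agent, list the options used on it in nonincreasing order of consumption. Cut their total fractional weight into consecutive slots of weight one, the last of which may be incomplete.

This defines a fractional matching in a bipartite multigraph between jobs and slots, with one edge for each option meeting a slot. It saturates every job and every complete slot. The bipartite matching polytope is integral, so a matching with the same two properties exists and can be found in polynomial time. Give each job its matched option.

Fix an agent and let $z_k\le B$ be the fractional load in its $k$th slot, with $z_k=0$ beyond the last slot. An option matched to slot $k$ consumes at least $z_{k+1}$. It consumes at most $z_{k-1}$ if $k\ge2$, and at most $B$ if $k=1$. Every slot except possibly the last is matched. The new load therefore lies between $\sum_kz_k-B$ and $\sum_kz_k+B$. □
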